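# MONOTONIC IMPROVEMENT IN MDPS WITH TERMINAL STATES: LOWER BOUNDS AND SHORT PATHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Policy optimization methods are designed to take small steps and never decrease the return. We ask how many updates these two requirements force, even when the Markov decision process (MDP) is known. We consider undiscounted MDPs with values in $[-1,1]$ and expected termination time at most $T$ under every policy. From the uniform policy, with a fixed bound on the change of logits per update, a monotone method can need $\Omega(\sqrt{T/\log T})$ updates to reach constant accuracy. We match this up to logarithmic factors: a strictly improving sequence of $\widetilde O(\sqrt{T/\epsilon})$ updates reaches an $\epsilon$-optimal policy whenever the initial return is at least $\epsilon$ above the worst return. That condition is unnecessary if the iterates need only stay above the initial return. At constant accuracy, the worst-case cost rises to $\widetilde\Theta(T)$ if every state must improve. It is $\widetilde\Theta(T/\sqrt\delta)$ for Kullback–Leibler (KL) trust regions of radius $\delta\le1/8$ from an arbitrary initial policy. The upper bounds are existence results that use the model.

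## 1 INTRODUCTION

In reward-based training of language models, episodes are long and each update may change the token probabilities only slightly. The theory behind such updates combines a step constraint with a guarantee of monotonic improvement (Kakade & Langford, 2002; Schulman et al., 2015). Anonymous (2027) develops this theory for undiscounted MDPs with terminal states. That work gives a monotone trust-region method (TRPO). It also shows that natural policy gradient (NPG) with step size $h\le1$ reaches accuracy $\epsilon$ from the uniform policy in $O(T\log|\mathcal A|/(h\epsilon))$ updates, when rewards are scaled so that $R_{\max}T=1$. Other NPG guarantees also grow at least linearly with the horizon in the worst case (Agarwal et al., 2021; Lee & Ryu, 2025; Nanda & Chen, 2026).

The closest lower bounds restrict the direction of the update. Johnson et al. (2023) treat policy mirror descent, and other methods that move toward the greedy action, from a specially chosen initial policy. Arda & Eryilmaz (2026) give a counterpart for average-reward mirror descent. These bounds allow any step size, but do not cover a method that knows where to go.

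On the geometric side, convexity of the occupancy set implies that monotone paths to optimality exist (Müller & Montúfar, 2022) and that superlevel sets are connected (see also Zeng et al., 2023). To our knowledge, the dependence of the length of such paths on the horizon has not been determined. This length limits every possible refinement of the two algorithms above.

We assume throughout that values lie in $[-1,1]$. Our contributions are the following.

- We show that, from the uniform policy, any monotone method with logit steps $h\le1$ can need $\Omega(\sqrt{T/\log T}/h)$ updates to reach accuracy $1/4$.
- We match this dependence on $T$ up to logarithms. If the initial return is at least $\epsilon$ above the worst return, then $\widetilde O(\sqrt{T/\epsilon}/h^2)$ strictly improving updates suffice, for any number of states.
- We show that improving at every state, as NPG does, costs $\widetilde\Theta(T/h)$ updates from the uniform policy at accuracy $1/4$.
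- We show that monotone KL updates of radius $\delta\le1/8$ cost $\widetilde\Theta(T/\sqrt\delta)$ from an arbitrary initial policy at accuracy $1/4$.

If the return may dip by $\xi$, then $O(\log(T|\mathcal A|/(\epsilon\xi))/h)$ updates suffice from the uniform policy. Exact monotonicity can therefore be exponentially more expensive than monotonicity up to an inverse-polynomial error.

## 2 PRELIMINARIES

**Notation.** Measures are row vectors, functions are column vectors, and inequalities are entrywise. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A tilde hides powers of $\log(T|\mathcal A|/\epsilon)$.

**MDPs with terminal states.** Let $\mathcal X$ be the finite set of non-terminal states, $\mathcal A$ the finite action set with $|\mathcal A|\ge2$, $\mu_0$ the initial distribution, and $\tau$ the termination time. Policies are stationary. We discard states that cannot be reached from $\mu_0$.

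**Assumption 1.** *There is an integer $T\ge2$ such that $\mathbb E_{\pi,s}[\tau]\le T$ and $|V^\pi(s)|\le1$ for every policy $\pi$ and state $s$.*

The value bound holds for a single terminal reward in $[-1,1]$. In general it holds after dividing rewards by $R_{\max}T$. Comparison with the best and worst policies gives $|Q^\pi|\le1$.

Write $J(\pi)=V^\pi(\mu_0)$, with maximum $J^\star$ and minimum $J_{\min}$. A policy is $\epsilon$-optimal if $J(\pi)\ge J^\star-\epsilon$. Let $P_\pi$ be the transition matrix on $\mathcal X$, let $G_\pi=(I-P_\pi)^{-1}$, and let $\eta_\pi=\mu_0G_\pi$ be the state occupancy measure. Markov's inequality and the definitions give
$$\|P_\pi^{2Tj}\|_\infty\le2^{-j},\qquad \|G_\pi\|_\infty\le T,\qquad \eta_\pi P_\pi\le\eta_\pi. \tag{1}$$

We use two standard facts (Anonymous, 2027, Lemma 3 and Corollary 1). The first is the performance difference identity
$$V^{\pi'}-V^\pi=G_{\pi'}\bar A_\pi^{\pi'},\qquad \bar A_\pi^{\pi'}(s):=\sum_a(\pi'-\pi)(a\mid s)\,Q^\pi(s,a). \tag{2}$$
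The second concerns full-support policies $\pi,\pi'$ and $\lambda\in(0,1)$. The policy
$$\sigma_\lambda=(1-y_\lambda)\pi+y_\lambda\pi',\qquad y_\lambda(s)=\frac{\lambda\eta_{\pi'}(s)}{(1-\lambda)\eta_\pi(s)+\lambda\eta_{\pi'}(s)}, \tag{3}$$
realizes the mixture of their state-action occupancy measures. Hence $J(\sigma_\lambda)=(1-\lambda)J(\pi)+\lambda J(\pi')$. We call (3) the *occupancy curve*.

**Step constraints.** The *logit distance* between full-support policies is
$$d(\pi,\pi')=\max_{s,a,a'}\left[\log\frac{\pi'(a\mid s)}{\pi(a\mid s)}-\log\frac{\pi'(a'\mid s)}{\pi(a'\mid s)}\right].$$
It is a seminorm of the difference of logits, and we measure lengths of curves in it. Let $D_{\rm KL}^{\max}(\pi,\pi')=\max_s{\rm KL}(\pi(\cdot\mid s)\,\|\,\pi'(\cdot\mid s))$. Hoeffding's lemma gives $D_{\rm KL}^{\max}\le d^2/8$.

**Definition 1.** *A sequence $\pi_0,\dots,\pi_K$ has logit steps $h$ if $d(\pi_k,\pi_{k+1})\le h$ for all $k$. It has KL steps $\delta$ if $D_{\rm KL}^{\max}(\pi_k,\pi_{k+1})\le\delta$ for all $k$. It is*

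- *safe if $J(\pi_k)\ge J(\pi_0)$ for all $k$;*
- *monotone if $J(\pi_k)$ is nondecreasing;*
- *statewise monotone if $V^{\pi_k}(s)$ is nondecreasing for every $s$.*

Each of the three properties implies the one above it. The TRPO method of Anonymous (2027), with radii at most $\delta$, is monotone with KL steps $\delta$. NPG with step size $h$ is statewise monotone with logit steps $2h$.

For the upper bounds, fix $\epsilon\in(0,1)$ and a policy $\pi^\star$ that is optimal at every state. Define
$$\theta=\frac{\epsilon}{8T},\qquad \pi^+=(1-\theta)\pi^\star+\theta\pi_0 .$$
By (2), $V^{\pi^+}\ge V^{\pi^\star}-\epsilon/4$. When $\pi_0$ has full support, we also set
$$p=\min_{s,a}\pi_0(a\mid s),\qquad \Lambda=\log\frac{T}{p\epsilon}.$$

## 3 LOWER BOUNDS FOR MDPS WITH TERMINAL STATES

In this section, we give lower bounds that hold however the iterates are computed.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $T$. For each item below there is an MDP with two actions, deterministic transitions, a random initial state, episodes of at most $T$ steps, and a single terminal reward in $[0,1]$. It satisfies $J_{\min}+\frac14\le J(\pi_0)\le J^\star-\frac14$, and every sequence of the stated kind that ends at a $\frac14$-optimal policy obeys the stated bound.*

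*(a) Uniform $\pi_0$, safe, logit steps $h\le1$:*
$$K\ge \frac ch\sqrt{\frac{T}{\log T}}.$$

*(b) Uniform $\pi_0$, statewise monotone, logit steps $h\le1$: $K\ge cT/(h\log T)$.*

*(c) A suitable full-support $\pi_0$, safe, KL steps $\delta\le1/8$: $K\ge cT/(\sqrt\delta\log T)$.*

*(d) Uniform $\pi_0$, safe, KL steps $\delta\le c/\sqrt{T\log T}$: $K\ge cT^{1/4}(\log T)^{-7/4}/\sqrt\delta$.*

The proof is in Appendix A. The instance joins combination locks, as in Kakade & Langford (2002), into a chain with outside options, in the spirit of Johnson et al. (2023). Geometrically weighted initial states then force every safe method to open the locks almost one at a time. Opening a lock early loses more than all the locks opened so far have gained.

Parts (b) and (c) are tight up to logarithmic factors.

**Proposition 1.** *Suppose that Assumption 1 holds and $h,\delta\le1$. From any $\pi_0$, a statewise monotone sequence with KL steps $\delta$ reaches an $\epsilon$-optimal policy in $O(T\log(T/\epsilon)\log(2/\epsilon)/\sqrt\delta)$ updates. From a full-support $\pi_0$, one with logit steps $h$ does so in $O(T\Lambda\log(2/\epsilon)/h)$ updates.*

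The proof is in Appendix B.1.

## 4 OCCUPANCY CURVES AND SAFE PATHS

In this section, we measure the length of the occupancy curve and use it to build short safe paths.

### 4.1 Paths with small dips

**Lemma 1.** *Suppose that Assumption 1 holds and all action probabilities of $\pi$ and $\pi'$ are at least $\kappa>0$.*

*(a) The segment $\{(1-x)\pi+x\pi':x\in[0,1]\}$ has length at most $2\log(2/\kappa)$.*

*(b) The occupancy curve between $\lambda$ and $\lambda'$ has length at most $\big|\log\frac{\lambda}{1-\lambda}-\log\frac{\lambda'}{1-\lambda'}\big|$.*

*(c) If $\lambda\le1/2$, then $\eta_\pi y_\lambda\le2\lambda T$, and $|J-J(\pi)|\le4\lambda T$ on the segment from $\pi$ to $\sigma_\lambda$.*

The proof is in Appendix B.2.

For $\xi\in(0,1]$, put $\lambda=\xi/(4T)$. The *$\xi$-bridge* from $\pi$ to $\pi'$ has three pieces: the segment to $\sigma_\lambda$, the occupancy curve to $\sigma_{1-\lambda}$, and the segment to $\pi'$. Its length is $O(\log(T/(\kappa\xi)))$. The return is within $\xi$ of $J(\pi)$ on the first piece, affine in the mixing weight on the second, and within $\xi$ of $J(\pi')$ on the third. Sampling the $(\xi/2)$-bridge from $\pi_0$ to $\pi^+$ gives the following.

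**Corollary 1.** *Suppose that Assumption 1 holds, $\pi_0$ has full support, and $h,\xi\in(0,1]$. Then $O((\Lambda+\log(1/\xi))/h)$ logit steps $h$ reach an $\epsilon$-optimal policy with $J(\pi_k)\ge J(\pi_j)-\xi$ for all $j\le k$.*

**Remark 1.** The dependence on $\xi$ is nearly tight. For small $\xi$ and $T\ge\log^2(1/\xi)$, Appendix A gives a lower bound of $\Omega\big(\log(1/\xi)/(h\log\log(1/\xi))\big)$ from the uniform policy at accuracy $1/4$.

### 4.2 Paths that stay above the initial return

**Theorem 2.** *Suppose that Assumption 1 holds, $\pi_0$ has full support, and $J(\pi_0)\le J^\star-\epsilon$. Then there is a curve from $\pi_0$ to $\pi^+$ of length $O(\Lambda^2\sqrt{T/\epsilon})$ on which $J>J(\pi_0)$ after the start and all action probabilities are at least $\theta p$.*

*In particular, for $h\le1$, a safe sequence with logit steps $h$ reaches an $\epsilon$-optimal policy in $O(\Lambda^2\sqrt{T/\epsilon}/h)$ updates.*

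The proof is in Appendix C. We follow the occupancy curve for a length of about $H$. This switches to $\pi^+$ every state whose occupancy, relative to that of $\pi^+$, lies below a threshold. States far above the threshold typically have exponentially small advantages, and one safe round of switching crosses many of them at once. A random threshold makes the slow states near it rare, so about $T/(H\epsilon)$ rounds suffice. The two costs balance at $H=\sqrt{T/\epsilon}$.

## 5 MONOTONIC IMPROVEMENT FOR MDPS WITH TERMINAL STATES

The return may rise and fall along the curve of Theorem 2. To remove these fluctuations, we apply the theorem to both the reward and its negative. This gives one curve above the initial return and one below it. A surface spanned by the two curves contains a short discrete route along the level set.

**Theorem 3.** *Suppose that Assumption 1 holds, $\pi_0$ has full support, $h\le1$, and*
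$$J_{\min}+\epsilon\le J(\pi_0)\le J^\star-\epsilon .$$
*Then there is a sequence with logit steps $h$ such that $J(\pi_0)<J(\pi_1)<\dots<J(\pi_K)$, the policy $\pi_K$ is $\epsilon$-optimal, and*
$$K=O\!\left(\frac{\Lambda^3}{h^2}\sqrt{\frac T\epsilon}\right).$$

The proof is in Appendix D.

The instances of Theorem 1 satisfy these hypotheses with $\epsilon=1/4$. Thus, within this class, for uniform initialization and fixed $h\le1$, the worst-case number of monotone updates is $\widetilde\Theta(\sqrt T)$. On the instance of Theorem 1(b), a monotone sequence of $\widetilde O(\sqrt T)$ updates exists, while every statewise monotone one needs $\widetilde\Omega(T)$.

**Remark 2.** We leave three gaps open.

- We do not know whether Theorem 3 needs the condition $J(\pi_0)\ge J_{\min}+\epsilon$.
- Its dependence on the step is $h^{-2}$, against $h^{-1}$ in the lower bound.
- For safe sequences with small KL steps from the uniform policy, Theorems 1(d) and 2 only place the exponent of $T$ between $1/4$ and $1/2$.

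## A PROOF OF THEOREM 1

**The instance.** Fix integers $N\ge6$ and $m\ge1$, and put $\gamma=1/(2N)$ and $\beta=8N$. The states are $(i,l)$ with $1\le i\le N$ and $1\le l\le m$.

- Action *stop* at $(i,l)$ terminates with reward $i\gamma$.
- Action *go* moves to $(i,l+1)$, or from $(i,m)$ to $(i-1,1)$, with no reward. At $(1,m)$ it terminates with reward $1$.

The initial state is $(i,1)$ with probability $w_i\propto\beta^i$. Episodes have at most $Nm$ steps, $J^\star=1$, and $J_{\min}=\gamma$.

Both step constraints preserve full support, so we consider only full-support policies. Let
$$x_i=\prod_l\pi(\text{go}\mid i,l),\qquad v_i=V^\pi(i,1)-i\gamma,\qquad v_0=1 .$$
For $i\ge1$,
$$v_i=x_i(v_{i-1}-\gamma),\qquad |v_i|\le x_i,\qquad J(\pi)=C+\sum_iw_iv_i ,$$
where $C=\sum_iw_ii\gamma$. Since $\sum_{i<N}w_i\le2/\beta\le1/8$, we have $C\in[7/16,1/2]$.

Define the *front* $f(\pi)=\max\{i:v_i>0\}$, which is at least $1$. From $v_f>0$ we get $v_{f-1}>\gamma$. Since $v_i\le x_iv_{i-1}$, it follows that
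$$\prod_{i<f}x_i>\gamma. \tag{4}$$
A $\frac14$-optimal policy has $\sum_iw_iv_i\ge1/4$, so its front is $N$. Every initial policy used below has $x_i\le\gamma^3$ for all $i$. Hence its front is $1$, and $J_{\min}+\frac14\le J(\pi_0)\le J^\star-\frac14$.

**Locks beyond the front stay closed.** Call a policy *blocked* if $x_i\le\gamma^2$ for all $i\ge f+3$. For these $i$ we always have $v_i\le-\gamma x_i$. We use two sufficient conditions.

(i) Suppose that $\pi_0$ has all $x_i\le\beta^{-N}$ and that $J(\pi)\ge J(\pi_0)-\beta^{-N}$. Then $\pi$ satisfies $\sum_jw_jv_j\ge-2\beta^{-N}\ge-w_1$. The terms with $j>f$ are nonpositive. So for $i\ge f+3$,
$$w_i\gamma x_i\le w_1+\sum_{j\le f}w_j\le3w_f .$$
This gives $x_i\le6N\beta^{-3}\le\gamma^2$, and $\pi$ is blocked.

(ii) Suppose that $\pi_0$ has all $x_i\le\gamma^3$ and that $V^\pi\ge V^{\pi_0}$. Then $-\gamma x_i\ge v_i\ge-\gamma^3$ for $i\ge f+3$, and $\pi$ is blocked.

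**Logit steps.** Let $\pi$ be blocked and $d(\pi,\pi')\le1$. At each state, the odds $o$ of stopping shrink by at most a factor $e$. Concavity gives $\log(1+o/e)\ge e^{-1}\log(1+o)$, and so $\log(1/x_i')\ge e^{-1}\log(1/x_i)$. Applying (4) to $\pi'$ yields
$$\log(1/\gamma)>(f'-f-3)\,\frac2e\log(1/\gamma).$$
Hence $f'\le f+4$. In a sequence of blocked policies, $\lfloor1/h\rfloor$ updates therefore advance the front by at most $4$. It follows that
$$K\ge\frac{N-5}{8h}. \tag{5}$$

**KL steps.** The number $x_i$ is the probability of an event determined by $m$ independent action draws. By Pinsker's inequality, one update changes it by at most $\Delta=\sqrt{m\delta/2}$.

Suppose that $m\delta\le1/8$, so that $\Delta\le1/4$. Within $\lfloor1/(4\Delta)\rfloor$ updates of a blocked policy, $x_i'\le\gamma^2+1/4\le1/2$ for all $i\ge f+3$. By (4), the front advances by at most $\log_2(16N)$. For large $N$, a sequence of blocked policies therefore has
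$$K=\Omega\!\left(\frac{N}{\sqrt{m\delta}\,\log N}\right). \tag{6}$$

**Parameters.** In each case, take the largest $N$ with $Nm\le T$.

- For (a) and (d), take $m=\lceil N\log_2\beta\rceil$. Then $N=\Theta(\sqrt{T/\log T})$ and $m=\Theta(\sqrt{T\log T})$. Use (i) with (5) and (6).
- For (b), take $m=\lceil3\log_2(2N)\rceil$. Use (ii) with (5).
- For (c), take $m=1$ and $\pi_0(\text{go}\mid s)=\beta^{-N}$. Use (i) with (6).

For Remark 1, use the instance of (a) with the largest $N$ such that $\beta^{-N}\ge\xi$. Then $N=\Theta(\log(1/\xi)/\log\log(1/\xi))$, and $Nm\le\log^2(1/\xi)$ for small $\xi$. Condition (i) still applies. ∎

## B PROOFS OF PROPOSITION 1 AND LEMMA 1

### B.1 Proof of Proposition 1

We first divide the segment from $\pi_0$ to $\pi^+$ into $L$ admissible steps. For logit steps, Lemma 1(a) gives $L=O(\Lambda/h)$.

For KL steps, write the points of the segment as $(1-x)\pi_0+x\pi^\star$. By data processing, it suffices to bound the divergence between Bernoulli weights. With $n=\lceil2/\sqrt\delta\rceil$, use $x=l^2/(2n^2)$ for $0\le l\le n$. Consecutive weights have $\chi^2$-divergence, and hence KL divergence, at most $4/n^2\le\delta$. From $x=1/2$ to $x=1-\theta$, increase the log-odds by at most $\sqrt\delta$ per step. Thus $L=O(\log(T/\epsilon)/\sqrt\delta)$.

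At update $k$, advance by one step exactly those states with $\bar A_{\pi_k}^{\pi^+}(s)>0$. By (2), the sequence is statewise monotone. Each state advances at most $L$ times.

Let $\Delta_k=\|V^{\pi^\star}-V^{\pi_k}\|_\infty$. This quantity is nonincreasing and bounds $\bar A_{\pi_k}^{\pi^+}$ from above. Summing (2) over the $4TL$ updates starting at $k$ gives, at every state,
$$4TL\,(V^{\pi^+}-V^{\pi_{k+4TL}})\le TL\Delta_k .$$
Hence $\Delta_{k+4TL}\le\Delta_k/4+\epsilon/4$. Since $\Delta_0\le2$, it takes $O(\log(2/\epsilon))$ such blocks to reach $\Delta_k\le\epsilon$. ∎

### B.2 Proof of Lemma 1

(a) On the first half of the segment, the policy is proportional to $\pi+u\pi'$ with $u\in[0,1]$. Each entry satisfies $0\le\partial_u\log(\pi+u\pi')\le1/(\kappa+u)$. This half therefore has length at most $\log(1+1/\kappa)$. The other half is symmetric.

(b) At each state, $\sigma_\lambda$ is proportional to $\eta_\pi\pi+e^u\eta_{\pi'}\pi'$, where $u=\log\frac\lambda{1-\lambda}$. The $u$-derivative of the logarithm of each entry lies in $[0,1]$.

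(c) We have $\eta_\pi(s)y_\lambda(s)\le\frac{\lambda}{1-\lambda}\eta_{\pi'}(s)$, and summing gives the first claim. A policy $\sigma$ on the segment has $|\bar A_\sigma^\pi|\le2y_\lambda$. By (2), $|J(\pi)-J(\sigma)|\le2\eta_\pi y_\lambda$. ∎

## C PROOF OF THEOREM 2

Put
$$q=p/2,\qquad H=\lceil\sqrt{T/\epsilon}\rceil,\qquad \zeta=\frac{\epsilon}{32T},\qquad P=P_{\pi^+}.$$
Let $D=T/(p\epsilon)\ge4$. We write $x\preceq y$ if $x\le D^Cy$ for an absolute constant $C$. Note that $J(\pi^+)\ge J(\pi_0)+3\epsilon/4$.

### C.1 An initial gain

Let $A^{\pi_0}=Q^{\pi_0}-V^{\pi_0}$ and $g(s)=\max_aA^{\pi_0}(s,a)\in[0,2]$. Advantages average to zero under $\pi_0$, so $|A^{\pi_0}(s,a)|\le g(s)/p$.

Let $\tilde\pi$ be the equal mixture of $\pi_0$ and a policy greedy for $A^{\pi_0}$. Denote its transition matrix, resolvent and occupancy by $\tilde P,\tilde G,\tilde\eta$. All its action probabilities are at least $q$, so
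$$P\le\tilde P/q,\qquad \tilde\eta P\le\tilde\eta/q. \tag{7}$$
By (2), its gain is $\Gamma:=J(\tilde\pi)-J(\pi_0)=\tilde\eta g/2$.

With $n_0=2T\lceil\log_2(8T/\epsilon)\rceil$, equations (1), (2) and (7) give
$$\frac{3\epsilon}4\le\sum_{t\ge0}\mu_0P^tg\le2q^{-n_0}\Gamma+\frac\epsilon4 .$$
Thus $\Gamma>0$ and $\log(1/\Gamma)\le O(T\Lambda^2)$. In particular $g\not\equiv0$. By (2), $J>J(\pi_0)$ on the segment from $\pi_0$ to $\tilde\pi$ after its start.

### C.2 Advantages on the occupancy curve

Fix $\lambda\in[\Gamma,1/2]$. Let $\sigma$ and $y$ be given by (3) for the pair $(\tilde\pi,\pi^+)$. Define
$$W=V^{\pi^+}-V^\sigma,\qquad b=\bar A_\sigma^{\pi^+}=(I-P)W,\qquad F=\sum_{t<H}\tilde P^t|b| .$$
We claim that
$$\tilde\eta F\preceq\lambda . \tag{8}$$

By (2), $V^{\tilde\pi}-V^{\pi_0}=\tilde Gg/2$ and $|V^\sigma-V^{\tilde\pi}|\le2\tilde Gy$. Hence
$$|V^\sigma-V^{\pi_0}|\le\tilde G\psi,\qquad \psi:=g/2+2y\in[0,3].$$
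Lemma 1(c) gives $\tilde\eta\psi\le\Gamma+4\lambda T\le5\lambda T$.

Let $j=\lceil\log_2(1/\lambda)\rceil$, which satisfies $j\preceq1$ by C.1. Splitting the series for $\tilde G$ after $2Tj$ terms and using (1),
$$\tilde\eta\tilde G\psi\le2Tj\cdot5\lambda T+3T^22^{-j}\preceq\lambda .$$
Now $b=\bar A_{\pi_0}^{\pi^+}+(P-I)(V^\sigma-V^{\pi_0})$. By (7),
$$\tilde\eta|b|\le2\Gamma/p+(1+1/q)\,\tilde\eta\tilde G\psi\preceq\lambda .$$
Finally $\tilde\eta F\le H\tilde\eta|b|$ by (1), which proves (8).

### C.3 Safe rounds of switching

Call a state *light* if $1-y(s)\le\zeta$. Put $w(s)=1-\zeta$ at light states and $w(s)=q$ elsewhere. Then $\sigma\ge w\pi^+$ and $w\ge q$.

For $z\in[0,1]^{\mathcal X}$, define
$$\pi_z=(1-z)\sigma+z\pi^+,\qquad \mathcal T_zU=wPU+z\big(b+(1-w)PU\big),$$
where multiplication by $w$ and $z$ is statewise. The linear part of $\mathcal T_z$ is nonnegative and dominated by $P$. So $\mathcal T_z$ has a unique fixed point, which dominates every $U$ with $\mathcal T_zU\ge U$.

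We run policy iteration for these operators. Set $S_0=\emptyset$ and $U_0=0$. Given $U_n$, put
$$S_{n+1}=\{s:(b+(1-w)PU_n)(s)\ge0\},$$
and let $U_{n+1}$ be the fixed point for $z=\mathbb 1_{S_{n+1}}$.

If $S_n\subseteq S_{n+1}$, then $\mathcal T_zU_n\ge U_n$ whenever $\mathbb 1_{S_n}\le z\le\mathbb 1_{S_{n+1}}$. This gives $U_{n+1}\ge U_n$, and hence $S_{n+1}\subseteq S_{n+2}$. By induction, both sequences increase, and
$$U_n\ge wPU_n\ge qPU_n\ge0. \tag{9}$$

For the same $z$, the bound $\sigma\ge w\pi^+$ gives $zb+P_{\pi_z}U_n\ge\mathcal T_zU_n\ge U_n$. Therefore, by (2),
$$V^{\pi_z}-V^\sigma=G_{\pi_z}(zb)\ge U_n\ge0. \tag{10}$$
In particular $U_n\le2$. Let $\pi^{(n)}$ be $\pi_z$ for $z=\mathbb 1_{S_n}$. The segments joining $\sigma=\pi^{(0)},\pi^{(1)},\dots$ have return at least $J(\sigma)$.

We next bound the error $E_n=W-U_n\le2$. Let $m(s)$ be the largest $m\in\{1,\dots,H\}$ with $2q^{-m}F(s)\le\zeta$, and set $m(s)=1$ if there is none. For $n\ge1$ we claim that
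$$E_n(s)\le\begin{cases}(PE_n)(s)+4\zeta,& s\in S_n\text{ or }s\text{ is light},\\ (P^{m(s)}E_{n-1})(s)+\zeta,&\text{otherwise.}\end{cases} \tag{11}$$

On $S_n$ we have $U_n=b+PU_n$, so $E_n=PE_n$. At a light state, $|b|\le2\zeta$, and (9) gives $U_n\ge PU_n-2\zeta$. This proves the first case.

In the second case, $b+(1-q)PU_{n-1}<0$ at $s$. Hence $U_n\ge qPU_{n-1}>b+PU_{n-1}$ at $s$, which settles $m(s)=1$.

For general $m\le H$, inequality (9) and $q\le1/2$ give, at $s$,
$$P^mU_{n-1}\le q^{1-m}PU_{n-1}\le q^{-m}|b| .$$
Using (7), we obtain at $s$
$$E_n\le W=\sum_{t<m}P^tb+P^mU_{n-1}+P^mE_{n-1}\le2q^{-m}F+P^mE_{n-1}.$$
Taking $m=m(s)$ completes the proof of (11).

Now draw a trajectory $(s_t)$ from $\pi^+$ and $\mu_0$. Let $R$ be the largest number of times $t_1<t_2<\cdots$ before $\tau$ such that no $s_{t_u}$ is light and $t_{u+1}\ge t_u+m(s_{t_u})$.

Apply (11) repeatedly along the trajectory, starting from index $n$. Stop when the trajectory terminates or the index reaches zero. There are at most $\tau$ applications, and the index reaches zero only if $R\ge n$. The strong Markov property and (10) give
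$$J(\pi^+)-J(\pi^{(n)})\le\mu_0E_n\le\frac\epsilon8+2\,\mathbb P(R\ge n). \tag{12}$$

### C.4 Choosing the threshold

We average over thresholds, as in the shifting technique of Hochbaum & Maass (1985).

**Lemma 2.** *Let $\ell_0,\dots,\ell_{\tau-1}$ be integers with $\ell_{t+1}\ge\ell_t-1$. For $1\le i\le H$, let $R_i$ be the largest number of times $t_1<t_2<\cdots$ such that*
$$\ell_{t_u}-i\ge1,\qquad t_{u+1}-t_u\ge\min\{H,(\ell_{t_u}-i)/4\}.$$
*Then $\sum_iR_i=O((H+\tau)\log(2H))$.*

*Proof.* Fix a largest selection for each $i$. Selected times with $\ell_t-i\ge4H$ are at least $H$ apart. They contribute at most $H+\tau$ to the sum.

For a power of two $B<4H$, consider the selected times with $B\le\ell_t-i<2B$. They are at least $B/4$ apart. Cover $[0,\tau-1]$ by at most $1+\tau/B$ consecutive intervals $[a,a']$ that share integer endpoints and satisfy $a'-a\le B$. For each $i$, an interval contains at most five such times.

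On $[a,a']$ we have $\ell_a-B\le\ell_t\le\ell_{a'}+B$. So the interval contains such a time only if $\ell_a-3B<i\le\ell_{a'}$. Let $\chi$ denote clipping to $[0,H]$. The number of these $i$ in $\{1,\dots,H\}$ is
$$\chi(\ell_{a'})-\chi(\ell_a-3B)\le\chi(\ell_{a'})-\chi(\ell_a)+3B .$$
The sum over intervals telescopes to at most $H+3B+3\tau\le13H+3\tau$. There are $O(\log(2H))$ values of $B$. ∎

Let $\rho(s)=\tilde\eta(s)/\eta_{\pi^+}(s)$. By (8) and (7),
$$\mathbb E\sum_{t<\tau}\rho(s_t)F(s_t)=\tilde\eta F\preceq\lambda,\qquad \mathbb E\sum_{t<\tau-1}\frac{\rho(s_t)}{\rho(s_{t+1})}=\tilde\eta P(1/\rho)\le\frac Tq .$$
By Markov's inequality, we can fix $M=D^{C_0}\ge\max\{1/q,1/\zeta\}$, with $C_0$ absolute, such that each of the following events fails with probability at most $\epsilon/64$, for every $\lambda\in[\Gamma,1/2]$:

- $\mathcal E_1$: $\ 2\rho(s_t)F(s_t)\le M\zeta\lambda$ for all $t<\tau$;
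- $\mathcal E_2$: $\ \rho(s_t)\le M\rho(s_{t+1})$ for all $t<\tau-1$.

Assume for the rest of this subsection that $\Gamma M^H\le\epsilon/2$. Take $\lambda=\Gamma M^i$, where $i$ is uniform on $\{1,\dots,H\}$ and independent of the trajectory. Put
$$\ell_t=2+\lfloor\log_M(\rho(s_t)/\Gamma)\rfloor,\qquad k_t=\ell_t-i .$$
Neither $\ell_t$ nor $\mathcal E_2$ depends on $i$. We make three observations.

1. On $\mathcal E_2$, we have $\ell_{t+1}\ge\ell_t-1$.
2. Since $1-y\le\rho/\lambda$, a state that is not light has $\rho/\lambda>1/M$. Hence $k_t\ge1$ at such a state.
3. On $\mathcal E_1$, we have $2q^{-m}F(s_t)\le\zeta M^{m+3-k_t}$. Hence $m(s_t)\ge\max\{1,\min\{H,k_t-3\}\}\ge\min\{H,k_t/4\}$.

Thus $R\le R_i$ on $\mathcal E_1\cap\mathcal E_2$. Lemma 2 gives $\mathbb E[R_i\mathbb 1_{\mathcal E_2}]=O((1+T/H)\Lambda)$.

If $\epsilon\ge1/T$, then $H\le T$. Markov's inequality gives $\mathbb P(\{R_i\ge n\}\cap\mathcal E_2)\le\epsilon/32$ for some $n=O(\Lambda\sqrt{T/\epsilon})$. Therefore $\mathbb P(R\ge n)\le\epsilon/16$.

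If $\epsilon<1/T$, the same conclusion follows from $R\le\tau$ and (1), with $n=O(T\Lambda)=O(\Lambda\sqrt{T/\epsilon})$.

In both cases, some fixed $i$ has $\mathbb P(R\ge n)\le\epsilon/16$. For this $i$, equation (12) gives
$$J(\pi^{(n)})\ge J(\pi^+)-\epsilon/4\ge J(\pi_0)+\epsilon/2. \tag{13}$$

### C.5 Assembling the curve

Begin with the segment from $\pi_0$ to $\tilde\pi$.

If $\Gamma M^H>\epsilon/2$, continue along the $\xi$-bridge to $\pi^+$ with $\xi=\frac12\min\{\Gamma,\epsilon\}$. Its return exceeds $J(\pi_0)$, and its length is $O(H\Lambda)$.

Otherwise $J(\tilde\pi)<J(\pi^+)$. Take $i$ and $n$ from C.4, and use four pieces.

1. Follow the segment from $\tilde\pi$ to the point of the occupancy curve with weight $\Gamma/(8T)$. By Lemma 1(c), the return stays at least $J(\pi_0)+\Gamma/2$.
2. Follow the occupancy curve up to weight $\Gamma M^i$. The return increases, and the length is $O(H\Lambda)$ by Lemma 1(b).
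3. Follow the segments through $\pi^{(0)},\dots,\pi^{(n)}$. By (10), the return stays at least $J(\tilde\pi)$.
4. Follow the $(\epsilon/4)$-bridge to $\pi^+$. By (13), the return stays at least $J(\pi_0)+\epsilon/4$.

Every policy used is a statewise mixture of $\pi_0$, $\tilde\pi$ and $\pi^+$. Its action probabilities are therefore at least $\theta p$, and each segment has length $O(\Lambda)$. The total length is $O((H+n)\Lambda)=O(\Lambda^2\sqrt{T/\epsilon})$. ∎

## D PROOF OF THEOREM 3

**Two curves with common endpoints.** Put $J_0=J(\pi_0)$. Theorem 2 gives a curve from $\pi_0$ to $\pi^+$ with $J>J_0$ after its start, where $J(\pi^+)\ge J_0+3\epsilon/4$.

Assumption 1 is preserved when rewards are negated. Since $J_0\ge J_{\min}+\epsilon$, Theorem 2 also gives a curve from $\pi_0$ to a policy $\pi^-$ with $J\le J_0$ throughout and $J(\pi^-)\le J_0-3\epsilon/4$.

Consider the $(\epsilon/4)$-bridge from $\pi^-$ to $\pi^+$. Its return is below $J_0$ on the first piece, strictly increasing on the second, and above $J_0$ on the third. It therefore equals $J_0$ at exactly one policy $\hat\pi$.

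Extend both curves along the bridge to $\hat\pi$. We obtain an upper curve from $\pi_0$ to $\hat\pi$ with $J>J_0$ in its interior, and a lower curve with $J\le J_0$. Both have length $O(\Lambda^2\sqrt{T/\epsilon})$ and action probabilities at least $\theta p$.

**A grid between them.** Take $n=O(\Lambda^2\sqrt{T/\epsilon}/h)$ with $n\ge2$. Choose points $x_1^-=\pi_0,\dots,x_n^-=\hat\pi$ on the lower curve, and interior points $x_1^+,\dots,x_n^+$ on the upper curve. Choose them so that consecutive points on each curve are within $h/4$, and so that $d(x_1^+,\pi_0)\le h/4$ and $d(x_n^+,\hat\pi)\le h/4$.

Each pair satisfies $d(x_i^-,x_i^+)\le2\log(1/(\theta p))$. Interpolate linearly in logits from $x_i^-$ to $x_i^+$ in $m=\lceil8\log(1/(\theta p))/h\rceil$ equal steps.

Because $d$ is a seminorm of logit differences, horizontal and vertical neighbors in the resulting grid are within $h/4$. Split every cell by a diagonal and extend affinely in logits. Each triangle then has diameter at most $h/2$. The left column is within $h/4$ of $\pi_0$, and the right column is within $h/4$ of $\hat\pi$.

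**Crossing the grid.** We use the parity argument behind the Hex theorem (Gale, 1979). Color a vertex positive if $J>J_0$ and negative otherwise. Call an edge *mixed* if its endpoints have different colors.

Every triangle has zero or two mixed edges. Joining mixed edges that share a triangle therefore produces disjoint cycles and paths, and the paths end at mixed boundary edges. The top and bottom rows have no mixed edges. The left and right columns each have an odd number. Hence some path $e_1,\dots,e_L$ of distinct mixed edges runs from the left column to the right column, with $L=O(nm)$.

Choose $\pi'$ on the second piece of the bridge, after $\hat\pi$ and within $h/4$ of it. Let $\omega>0$ be the minimum of $J-J_0$ over $\pi'$ and all positive vertices. By the intermediate value theorem, each $e_k$ contains a policy $\pi_k$ with
$$J(\pi_k)=J_0+\frac{k\,\omega}{L+1}.$$
The sequence $\pi_0,\pi_1,\dots,\pi_L,\pi'$ is strictly improving and has logit steps $h$.

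From $\pi'$, follow the second piece of the bridge to its end in $O(\Lambda/h)$ strictly improving steps. The final return is at least $J(\pi^+)-\epsilon/4\ge J^\star-\epsilon/2$. The total number of updates is $O(nm)=O(\Lambda^3\sqrt{T/\epsilon}/h^2)$. ∎
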